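# THE SQUARE-ROOT DEPTH OF LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interior point methods solve a linear program of size $n$ to inverse-polynomial accuracy in about $\sqrt n$ rounds, each a global linear solve followed by an entrywise nonlinearity. We prove that the exponent $1/2$ is optimal among computations that treat rows and columns symmetrically. Graph neural networks need $n^{1/2-o(1)}$ layers for this task, even with unbounded width, features on tuples of $n^{o(1)}$ vertices, and arbitrary spectral operations in every layer. Symmetric circuits of size $2^{n^{o(1)}}$ need the same depth. The bounds are unconditional, the algorithm reads the whole input, and all coefficients are $0$ or $\pm1$. The hard programs relax a long chain of parity constraints, in which a hierarchy of short tags keeps fractional errors from multiplying.

## 1 INTRODUCTION

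A global filter lets one layer of a graph neural network see the entire graph. Anonymous (2027) shows that this does not make depth unnecessary: with all polynomial filters available, computing a stable coloring with $m$ classes takes $\lfloor m/2\rfloor$ layers in the worst case. The cost lies in alternating linear operations with entrywise ones. That theorem concerns an exact combinatorial task, and its model excludes features of vertex pairs and tuples. It leaves open whether the alternation is an obstacle for numerical problems, where approximate answers suffice, and for stronger architectures.

Linear programming is the natural test. Message-passing networks can represent the solutions of linear programs (Chen et al., 2023) and simulate interior point methods (Qian et al., 2024). An interior point method is itself such an alternation: it solves a linear system, reweights the coordinates, and repeats. It needs $O(\sqrt n\log n)$ rounds for inverse-polynomial accuracy (Renegar, 1988). Lee & Sidford (2019) replaced $n$ by the rank, but for general square systems we know of no algorithm with polynomial work and a smaller exponent of depth. A faster algorithm might square matrices, multiply them entrywise, or work with tensors, and the known lower bounds for interior point methods do not apply to these operations.

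> *Can higher-order features and global linear algebra solve linear programs in substantially fewer than $\sqrt n$ rounds?*

We show that they cannot, as long as the computation does not depend on how rows and columns are numbered.

### 1.1 Our Results

An *instance* consists of $M\in\{0,\pm1\}^{n\times n}$ and $b\in\{0,1\}^n$. It is *feasible* if $Mx=b$ has a solution in $\{0,1\}^n$, and *far* if $\|Mx-b\|_1\ge 1/n$ for every real $x\ge0$. Any solver with a sufficiently small inverse-polynomial error distinguishes the two cases.

**Theorem (Informal version of Theorems 1 and 2).** *Distinguishing feasible from far instances takes depth $n^{1/2-o(1)}$ for networks of order $n^{o(1)}$ with global layers, and for symmetric circuits of size $2^{n^{o(1)}}$. Networks of the lowest order do it in depth $O(\sqrt n\log n)$.*

The proof has to meet two opposing requirements. A symmetric algorithm is slow on a chain of parity constraints when each stage of the chain depends on many parts of the preceding one. In a linear relaxation, that dependence lets errors add up. If $z=x+y$ over $\mathbb F_2$ and each input is wrong with probability $p$, then $z$ may be wrong with probability $2p$. At inverse-polynomial accuracy, such a chain enforces nothing beyond logarithmically many stages. Error-correcting codes reduce the factor $2$ to $1+\eta$, but they enlarge each stage by a power of $1/\eta$, which is too expensive for the exponent $1/2$.

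We therefore attach a short *tag* to each segment of the chain. Mass with a wrong tag stays apart from the correct solution throughout the segment, so only wrong mass with the correct tag is amplified. An auxiliary system ensures that, on average over about $q$ segments with tags from an alphabet of size $q$, only about a $1/q$ fraction of the wrong mass has the correct tag. This makes the chain $q$ times longer at the cost of $q$ times more variables per stage. Nesting the construction $R$ times gives length about $q^R$ and size $q^{2R+O(1)}$.

The auxiliary system must lose only about $1/q$ in gates of size $q$. Its gate comes from the paired tail of Anonymous (2027), where a nonlinearity turns $e_1-e_2$ into $e_1+e_2$. We use the Fourier transform of that step.

### 1.2 Related Work

**Interior point methods.** Todd & Ye (1996) prove an $\Omega(n^{1/3})$ bound for a class of long-step methods. Redundant Klee–Minty cubes force path following to take nearly $\sqrt n$ steps (Deza et al., 2008; Nematollahi & Terlaky, 2008), and Allamigeon et al. (2018) obtain exponential bounds with very large coefficients. These results constrain methods whose iterates follow a prescribed geometry. For M-matrices, about $n^{1/3}$ iterations suffice (Vladu, 2025). A recent general method takes logarithmically many outer iterations, each of which solves a nonlinear equation (arXiv:2612.24403).

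**Parallel lower bounds.** Linear programming is P-complete (Dobkin et al., 1979), which gives conditional hardness. Mulmuley (1999) proves polynomial depth bounds for exact flow problems in a model without bit operations, using numbers with polynomially many bits. The bounds of Nemirovski (1994) and Bubeck et al. (2019) hide a convex function behind an oracle. Symmetric circuits of polynomial size can solve linear programs (Anderson et al., 2015; Anderson & Dawar, 2017). To our knowledge, no polynomial bound on their depth was known at inverse-polynomial accuracy.

**Iteration numbers.** Parity gadgets go back to Cai et al. (1992). Berkholz & Nordström (2016) and Grohe et al. (2023) combine layered parity systems with expanders to force many Weisfeiler–Leman rounds, and a bound of $\Omega_k(n^{k-1})$ rounds in dimension $k$ has recently been obtained (arXiv:2612.37711). These results concern exact distinguishability and assert no gap for a linear relaxation. Our indistinguishability proof follows their use of expansion, which goes back to Ben-Sasson & Wigderson (2001). We handle global layers by the dimension argument of Lichter et al. (2019). Controlling error growth across layers by codes is familiar from interactive proofs (Goldwasser et al., 2015). The hierarchy of tags is the new ingredient.

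## 2 PRELIMINARIES AND THE NETWORK MODEL

Let $V$ be the disjoint union of the rows and columns of an instance. The *pattern* of a tuple over $V$ records which of its members are equal, which are rows, and the entries of $M$ and $b$ that they index.

**Definition 1.** A *network of order $k$* maintains finitely many *channels*, real matrices indexed by $V^k\times V^k$. Each initial channel is a function of the pattern of its $2k$ indices. A *layer* has two steps.

1. It forms finitely many *filters*. A filter is a linear combination of matrix products of current channels. The products may have any length, and the $2k$ indices of each factor may be permuted.
2. It obtains the new channels by applying arbitrary functions entrywise to the list of filters.

The output is an arbitrary function of the multiset, over all index tuples, of the vectors of final channel values. All choices may depend on $n$, but not on the instance.

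Order one contains message passing with edge features, global attention and entrywise products of matrices. It also contains inverses and spectral projections, at a constant number of layers each. Indeed, one layer forms the powers $H^j$ for $j\le 2n$, and the next forms their traces as the entries of $\mathbf 1\mathbf 1^{\mathsf T}(I\odot H^j)\mathbf 1\mathbf 1^{\mathsf T}$, where $\odot$ is the entrywise product. The traces determine the spectrum, so a matrix function of $H$ is an entrywise function of these channels.

**Proposition 1.** *A network of order one and depth $O(\sqrt n\log n)$ distinguishes feasible from far instances.*

*Proof.* Minimize $\sum_i t_i$ subject to $0\le x\le \mathbf 1$ and $|(Mx-b)_i|\le t_i\le 4n$. The optimum is $0$ on feasible instances and at least $1/n$ on far ones. This polytope has $5n$ inequalities and polynomial diameter, and $x=\mathbf 1/2$, $t=2n\mathbf 1$ has slack at least $1/2$ in each inequality. From this point, the logarithmic barrier method reaches additive error $1/(2n)$ in $O(\sqrt n\log n)$ Newton steps (Renegar, 2001, Theorem 2.4.1). The unknowns are indexed by $V$, so an iterate is a diagonal channel. The gradient, the Hessian, its inverse and the norms used by the method take a constant number of layers. □

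## 3 THE DEPTH OF LINEAR PROGRAMMING

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are a feasible instance and a far instance of size $n$ on which every network of order at most $n^c$ and depth at most $n^{1/2-\varepsilon}$ has the same output.*

Section 3.1 constructs the instances and Section 3.2 proves the gap. Sections 3.3 and 3.4 show that shallow networks confuse them.

### 3.1 The Tagged Chain

Fix an integer $R\ge2$. Throughout, $\sigma$ is a power of two that is sufficiently large in terms of $R$, and

$$q=\sigma^R,\quad D=\sigma q,\quad \eta=q^{-5},\quad K=(q-1)q^{10},\quad N=q^{12},\quad 2^J=q^{21}/\sigma .$$

Thus $2^JD(q-1)=NK$. Let $\mathbb A$ and $U$ be vector spaces over $\mathbb F_2$ with $q$ and $q^{23}$ elements. We first need small-bias families in the sense of Naor & Naor (1993).

**Lemma 1.** *There are distinct nonzero linear forms $\chi_1,\dots,\chi_{3K}$ on $U$ and linear forms $\psi_1,\dots,\psi_K$ on $\mathbb A$ with the following property. At every nonzero argument, each of the families*

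$$\big(\chi_i(u)+\psi_i(a)\big)_{i\le K},\qquad \big(\chi_{K+i}(u)\big)_{i\le K},\qquad \big(\chi_{2K+i}(u)\big)_{i\le K}$$

*has a fraction of ones between $(1-\eta)/2$ and $(1+\eta)/2$.*

*Proof.* Choose all forms independently and uniformly. The $\chi_i$ fail to be distinct and nonzero with probability $O(K^2/q^{23})=O(1/q)$. By Hoeffding's inequality, a given family fails at a given argument with probability at most $2e^{-\eta^2K/2}=2e^{-(q-1)/2}$. There are at most $3q^{24}$ such events. □

**Units.** Take the complete $D$-ary tree of height $R$ and list its $T$ nodes in preorder, so that $q^{R+1}\le T\le 2q^{R+1}$. Write $\mu^-$ for the predecessor of a node $\mu$ in this list. Each node $\nu$ other than the root has a *tag* $a_\nu$ ranging over $\mathbb A$. Its *address* $c_\nu$ is the tuple of tags on the path from the root to $\nu$, including $a_\nu$. The root has the empty address, which counts as zero.

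The program is made of *units*, each with a finite set of *states*. The following units belong to $\nu$.

- One *tag unit*, whose states are the values of $c_\nu$.
- A *main stage* of $N$ *main gates*, with states $(c_\nu,u)$ for $u\in U$.
- If $\nu$ is not a leaf, *side stages* $1,\dots,J$. Stage $i$ has $2^iD$ *side gates*, with states $(c_\nu,u,u_0)$ for $u\in\mathbb A$ and $u_0\in\mathbb F_2$.

The tag units of the $D$ children of $\nu$ also serve as side stage $0$ of $\nu$. Finally, a *sink stage* of $N$ gates with states $u\in U$ belongs to the root.

**Ports.** A *port* of a unit is a function from its states to $\mathbb F_2$. In the table, $i$ ranges over $1,\dots,K$ and $\varphi$ over the $q-1$ nonzero linear forms on $\mathbb A$. The element $a^*\in\mathbb A$ is fixed and nonzero. The bit $\tau$ selects one of the two instances.

| Unit | Entry ports | Side ports | Exit ports |
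|---|---|---|---|
| main gate of $\nu$ | $\chi_i(u)+\psi_i(a_\nu)$ | $\chi_{K+i}(u)$ | $\chi_{2K+i}(u)$ |
| side gate | $\varphi(u)+u_0$ | | $\varphi(u)$ |
| tag unit of $\nu$ | | | $\varphi(a_\nu)$ |
| sink gate | $\chi_i(u)+\tau\psi_i(a^*)$ | | |

At the root, ports that mention $a_\nu$ are omitted. If $(u,u_0)\ne0$, then at least $q/2-1$ entry ports and at most $q/2$ exit ports of a side gate read $1$.

**Wires.** A *wire* joins an exit port, its *tail*, to an entry or side port, its *head*. Wires come in *bundles*, each owned by a node.

- For each child $\mu$ of $\nu$, a bundle owned by $\nu$ matches the exit ports of the main stage of $\mu^-$ with the entry ports of the main stage of $\mu$.
- A bundle owned by the root matches the exit ports of the last main stage with the entry ports of the sink.
- Each inner node $\nu$ owns a bundle from its side stage $i-1$ to its side stage $i$, for $1\le i\le J$. It uses every exit port twice and every entry port once. One more bundle owned by $\nu$ matches the exit ports of side stage $J$ with the side ports of the main stage of $\nu$.

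The states at both ends of a wire contain the address of its owner. The matchings will be chosen in Section 3.3.

**Equations.** There is one nonnegative variable, called a *mass*, for each state of each unit. The system $Mx=b$ consists of the following equations.

- (E1) The only state of the root's tag unit has mass $1$.
- (E2) Each gate belonging to $\nu$, and the tag unit of each child of $\nu$, gives each value of $c_\nu$ the same total mass as the tag unit of $\nu$ does.
- (E3) The two ends of a wire owned by $\nu$ give the same total mass to each value of the pair consisting of $c_\nu$ and the bit read by the port.
- (E4) Each main gate of the root has mass $1$ at state $0$ and mass $0$ at every other state.

All coefficients are $0$ or $\pm1$. The main and sink gates contribute at most $(T+1)Nq^{R+23}\le3q^{2R+36}$ variables. The remaining variables and the equations are fewer, so both dimensions are at most $q^{2R+37}$. For any $n\ge q^{2R+37}$, padding with zero rows and columns gives instances $\mathcal I_0$ and $\mathcal I_1$ of size $n$, indexed by $\tau$.

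### 3.2 The Gap

**Proposition 2.** *For every choice of the matchings, $\mathcal I_0$ is feasible and $\mathcal I_1$ is far.*

*Proof.* Putting mass $1$ on the zero state of every unit solves $\mathcal I_0$. For $\mathcal I_1$, fix $x\ge0$ and let $\delta=\|Mx-b\|_1$.

Let $p_\nu$ be the mass of the zero state, averaged over the main gates of $\nu$. Let $\pi_\nu$ be $\delta$ plus the mass of the zero state at the tag unit of $\nu$. Following the equations (E2) up the tree, every unit whose state contains $c_\nu$ gives the event $c_\nu=0$ a mass in $[\pi_\nu-2\delta,\pi_\nu]$.

The *stray mass* of a stage relative to $\nu$ is the average mass that its units put on nonzero states with $c_\nu=0$. For the main stage of a node $\mu$ in the subtree of $\nu$, it lies between $\pi_\nu-p_\mu-2\delta$ and $\pi_\nu-p_\mu$. In particular $p_\mu\le\pi_\nu$.

*One bundle.* Call twice the fraction of ones in a family of ports its *rate*. Consider a bundle owned by $\nu$ that does not enter the sink. The zero state has rate $0$ at both ends. Suppose that nonzero states with $c_\nu=0$ have rate at most $r$ at the tail and at least $r'$ at the head. Averaging (E3) for the value $(0,1)$ over the bundle gives

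$$r'\cdot\operatorname{stray}(\text{head})\le r\cdot\operatorname{stray}(\text{tail})+2\delta. \tag{1}$$

For the bundle entering the main stage of a child $\mu$ of $\nu$, take $r=1+\eta$ and $r'=1-\eta$. This yields $\pi_\nu-p_\mu\le(1+3\eta)(\pi_\nu-p_{\mu^-})+5\delta$, that is,

$$p_{\mu^-}-p_\mu\le3\eta\,(\pi_\nu-p_{\mu^-})+5\delta. \tag{2}$$

*The side stages.* For each of the $J+1$ bundles leading from side stage $0$ to the main stage of $\nu$, take $r=q/(q-1)$ and $r'=(q-2)/(q-1)$. Put $\zeta=2(J+1)/q$, so that $(r'/r)^{J+1}\ge1-\zeta$. Side stage $0$ has stray mass at most $\pi_\nu-\frac1D\sum_\mu\pi_\mu+\delta$, where $\mu$ runs over the children of $\nu$. Chaining (1) gives

$$(1-\zeta)(\pi_\nu-p_\nu-2\delta)\le\pi_\nu-\frac1D\sum_\mu\pi_\mu+(2J+3)\delta,$$

and hence

$$\frac1D\sum_\mu(\pi_\mu-p_\nu)\le\zeta\,(\pi_\nu-p_\nu)+(2J+5)\delta. \tag{3}$$

This is the purpose of the tags: on average, a child inherits only a fraction $\zeta$ of its parent's stray mass.

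*Induction over the tree.* Let $\nu^+$ be the last node in the subtree of $\nu$, and put $\theta_j=6\eta D\sigma^{2j}$. We claim that a node $\nu$ of height $j$ satisfies

$$p_\nu-p_{\nu^+}\le\theta_j(\pi_\nu-p_\nu)+(13D)^j\delta. \tag{4}$$

For a leaf the left side is zero. Otherwise let $\mu_1,\dots,\mu_D$ be the children, put $f=\pi_\nu-p_\nu\ge0$, and consider the sequence

$$p_\nu,\ p_{\mu_1},\ p_{\mu_1^+},\ p_{\mu_2},\ p_{\mu_2^+},\ \dots,\ p_{\mu_D^+}=p_{\nu^+}.$$

Let $X\ge0$ be its first term minus its minimum. By (2), the step into $p_{\mu_i}$ decreases the sequence by at most $3\eta(f+X)+5\delta$. By induction, the step from $p_{\mu_i}$ to $p_{\mu_i^+}$ decreases it by at most

$$\theta_{j-1}(\pi_{\mu_i}-p_\nu+X)+(13D)^{j-1}\delta.$$

These bounds are nonnegative, since $\pi_{\mu_i}\ge p_{\mu_i}\ge p_\nu-X$. Therefore $X$ is at most their sum, and (3) gives

$$X\le3\eta D(f+X)+5D\delta+D\theta_{j-1}\big(\zeta f+(2J+5)\delta+X\big)+D(13D)^{j-1}\delta .$$

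We have $3\eta D\le1/4$ and $D\theta_{j-1}\le6\eta q^4\le1/4$. Moving the terms in $X$ to the left and using $J+3\le D$,

$$X\le(6\eta D+2D\zeta\,\theta_{j-1})f+\big(11D+2D(13D)^{j-1}\big)\delta.$$

Since $2D\zeta=4\sigma(J+1)\le\sigma^2/2$, the right side is at most $\theta_jf+(13D)^j\delta$. This proves (4).

*The sink.* At the root, (E1) and (E4) give $\pi_\nu-p_\nu\le3\delta$. By (4) and $\theta_R\le1$, the last main stage has stray mass at most $(6+(13D)^R)\delta$ relative to the root. Each sink gate has total mass at least $1-\delta$. Because $\tau=1$, all of its states have rate at least $1-\eta$. Averaging (E3) over the last bundle gives

$$(1-\eta)(1-\delta)\le(1+\eta)\big(6+(13D)^R\big)\delta+2\delta .$$

Thus $\delta\ge\frac14(13D)^{-R}=\frac14\,13^{-R}q^{-R-1}\ge1/n$. □

### 3.3 Expansion

Each gate has a private coordinate, $u$ or $(u,u_0)$, and the tag unit of a non-root node $\nu$ has the private coordinate $a_\nu$. We call these coordinates *blocks* and identify each with its unit. Let $\Lambda$ be the direct sum of all blocks, and let $\Gamma=\Lambda\oplus\mathbb F_2$, with last coordinate $\tau$.

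Every port is a linear form on $\Gamma$. It is the sum of a nonzero *local form* on the block of its unit and possibly a *shift*, $\psi_i(a_\nu)$ or $\tau\psi_i(a^*)$. For a set $S$ of wires, let $\partial S$ be the sum of the ports at both ends of all its wires. A block is *unbalanced* in $S$ if the local forms of the wire ends at its unit have nonzero sum. Put $s=\lfloor\sqrt\sigma\rfloor$ and $\alpha=1/(1200R)$.

**Lemma 2.** *The matchings can be chosen so that every set $S$ of at most $s$ wires has at least $\alpha|S|$ unbalanced blocks.*

The proof uses random matchings and is given in Appendix A. Fix such a choice. An unbalanced tag might still disappear from $\partial S$ by cancelling against shifts. Call a block *exposed* in $S$ if it is unbalanced and occurs in no shift of a wire of $S$. Then $\partial S$ depends on every exposed block, and every unbalanced gate is exposed. Put $\gamma=\alpha^2/4$.

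**Lemma 3.** *Every set $S$ of at most $s$ wires has at least $\gamma|S|$ exposed blocks.*

*Proof.* Let $\beta$ be the number of exposed blocks. Choose $i\in\{1,\dots,J\}$ such that at most $|S|/J$ wires of $S$ enter side stages numbered $i$. Obtain $S^+$ from $S$ by deleting all wires that enter side stages numbered at most $i$.

No wire of $S^+$ ends at a tag unit. An unbalanced block of $S^+$ is an unbalanced gate of $S$ or the head of a deleted wire in a stage numbered $i$. Lemma 2 gives $\alpha|S^+|\le\beta+|S|/J$.

All wires of $S$ with shifts lie in $S^+$, so $S$ has at most $\beta+|S^+|$ unbalanced blocks. A second application of Lemma 2 gives $\alpha^2|S|\le2\beta+|S|/J$. The claim follows because $J\ge2/\alpha^2$ for large $\sigma$. □

We now order the blocks. Number the nodes $0,\dots,T-1$ in preorder. The number of $\nu$ is the *position* of its main gates, its side gates, and the tags of its children. Sink gates have position $T$. A wire has the position of its head. Its tail then has the same or the preceding position, and a tag in its shift has a smaller position. Only wires of position $T$ involve $\tau$.

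A linear form on $\Gamma$ *lies below $h$* if it depends only on blocks of position at most $h$, and in particular not on $\tau$. Put $L=\lceil4/\gamma\rceil$.

**Lemma 4.** *Let $\xi$ be a linear form on $\Gamma$ that depends on at most $p$ blocks and possibly on $\tau$. Suppose that $\xi+\partial S$ lies below $h$, where $|S|\le s$ and $h+L\le T$. Then $\xi+\partial S'$ lies below $h+L$ for some $S'$ with $|S'|\le p/\gamma+|S|/4$.*

*Proof.* Choose $t\in\{h,\dots,h+L-1\}$ such that at most $|S|/L$ wires of $S$ have position $t+1$. Let $S'$ consist of the wires of $S$ with position greater than $t$. The ports of the discarded wires lie below $t$, so $\xi+\partial S'$ does too. If a block of position greater than $t$ is exposed in $S'$, then $\xi$ depends on it. Any other exposed block is the tail of a wire of position $t+1$. Lemma 3 gives $\gamma|S'|\le p+|S|/L$. □

Call $\xi$ *$h$-good* if $\xi+\partial S$ lies below $h$ for some $S$ with $|S|\le s/2$.

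**Corollary 1.** *Let $h\le T/2$.*

*(a) If $\xi$ and $\xi'$ are $h$-good and $\xi+\xi'$ depends on at most $\gamma s/4$ blocks, then $\xi+\xi'$ is $(h+L)$-good.*

*(b) The form $\tau$ is not $h$-good.*

*Proof.* For (a), apply Lemma 4 to the symmetric difference of the two wire sets. For (b), suppose otherwise and apply Lemma 4 repeatedly with $p=0$. Each application divides the number of wires by at least four. After $\lceil\log_4s\rceil$ applications no wire is left, and the bound on positions is still less than $T$. Then $\tau$ itself lies below $T$, which is false by definition. □

### 3.4 The Two Closures

*Proof of Theorem 1.* Take $R\ge\max\{2,20/\varepsilon\}$, and let $\sigma$ be the largest power of two with $q^{2R+37}\le n$. Then $n=\Theta_R(q^{2R+37})$. For large $n$ and a small enough $c>0$, we have $n^{1/2-\varepsilon}\le q^R$ and $n^c\le\sigma^{1/4}$. By Proposition 2, it suffices to show that a network of order $k\le\sigma^{1/4}$ and depth $d\le q^R$ has the same output on $\mathcal I_0$ and $\mathcal I_1$.

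*The action.* Both instances have the same set $V$. The group $\Lambda$ acts on the states of every unit by translation, and hence on the columns. Each row is indexed by a value of a linear function of the state of one unit. We take this unit to be the tag unit of $\nu$ in (E2), the tail in (E3), and the only unit involved in (E1) and (E4). Translating that value defines an action on the rows. Every element of $V$ is moved by at most $R+1$ blocks.

A channel, evaluated on both instances, is a real function on $\mathbb F_2\times V^k\times V^k$. Let $\mathcal W$ be the space of these functions. It is an algebra under the entrywise product, and also under the matrix product taken separately for each $\tau$. The group $\Gamma$ acts on the domain, with its last coordinate translating $\tau$. Say that $F\in\mathcal W$ has *frequency* $\xi$ if

$$F(g\cdot z)=(-1)^{\xi(g)}F(z)\qquad\text{for all }g\in\Gamma\text{ and all }z.$$

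The frequency of a nonzero function vanishes on the stabilizer of some point. It therefore depends on at most $2k(R+1)\le\gamma s/4$ blocks. Let $\mathcal G_h$ be the span of the functions with $h$-good frequencies. These spaces increase with $h$, contain the constants, and are closed under permutations of the $2k$ indices.

*The input.* Equality of two indices, and whether an index is a row, have frequency $0$. So do all parts of $M$ except the coefficients of heads in (E3). For a wire $w$, the coefficient of a head state $z$ in the row $(c,y)$ is

$$-\tfrac12\,[c_\nu(z)=c]\,\big(1+(-1)^{y+\operatorname{port}(z)}\big).$$

Its two terms have frequencies $0$ and $\partial\{w\}$. The frequencies of $b$ involve only main gates of the root. All these forms are $0$-good, so the functions that make up a pattern lie in $\mathcal G_0$.

*Products.* Frequencies add under the entrywise product. They also add under the matrix product, because $\Lambda$ permutes the summation index. A nonzero product again has a frequency that depends on at most $\gamma s/4$ blocks. By Corollary 1(a), both products map $\mathcal G_h\times\mathcal G_h$ into $\mathcal G_{h+L}$ when $h\le T/2$.

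For either product, the algebra generated by $\mathcal G_h$ is spanned by products of at most $\dim\mathcal W$ factors, since the span of the products of length at most $j$ grows strictly with $j$ until it stabilizes. Bracketing these products as balanced binary trees places the algebra inside $\mathcal G_{h+\ell}$, provided that $h+\ell\le T/2$, where

$$\ell=L\big\lceil\log_2\dim\mathcal W\big\rceil=L\big\lceil\log_2\big(2(2n)^{2k}\big)\big\rceil=O_R(\sigma^{1/4}\log\sigma).$$

*Layers.* An arbitrary function of finitely many channels agrees with a polynomial on the finitely many values they take. It thus lies in the entrywise algebra generated by those channels and the constants. The initial channels therefore lie in $\mathcal G_\ell$, and each layer raises the index by at most $2\ell$.

Let $F$ be the indicator that the final channels take a prescribed vector of values. Then $F\in\mathcal G_{(2d+2)\ell}$. All the steps above are valid, because $(2d+2)\ell\le q^{R+1}/2\le T/2$.

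Summing $F$ over all index tuples removes every frequency that is nonzero on $\Lambda$. Only $0$ and $\tau$ can remain, and Corollary 1(b) excludes $\tau$. The sum is therefore the same for both instances. Hence the multisets of final values agree, and so do the outputs. □

### 3.5 Consequences for Architectures

**Learned solvers.** Pair features, subgraph features of bounded order, and spectral encodings recomputed in every layer all fit Definition 1. None of them improves the exponent attained by simulating an interior point method. This holds for all choices of weights, and so regardless of training.

**Classical solvers.** The model also contains Newton steps for weighted barriers, higher-order corrections and exact leverage scores. The theorem does not require iterates to be feasible or close to a central path. Since the $\ell_p$ norms on $\mathbb R^n$ differ by a factor of at most $n$, it applies equally to nonnegative least squares and to nonnegative $\ell_p$ regression for every $p\ge1$, at inverse-polynomial accuracy.

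## 4 SYMMETRIC CIRCUITS

A *circuit* is a finite acyclic graph with input gates $M_{ij}$ and $b_i$, in which every other gate applies an arbitrary function to the multiset of values of its children. This includes threshold circuits and real arithmetic with comparisons. The circuit is *symmetric* if the action of $\mathrm{Sym}(n)\times\mathrm{Sym}(n)$ on rows and columns extends to an action by circuit automorphisms that fixes the output gate.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, every symmetric circuit with at most $2^{n^c}$ gates that distinguishes feasible from far instances has depth greater than $n^{1/2-\varepsilon}$.*

The reduction uses supports, as in Anderson & Dawar (2017). We need the following consequence of Dixon & Mortimer (1996, Theorem 5.2B). If $n>8$ and $1\le j\le n/4$, a subgroup of $\mathrm{Sym}(n)$ of index less than $\binom nj$ contains all even permutations that fix some set of fewer than $j$ points pointwise.

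*Proof.* Put $j=\lceil n^c\rceil$ and $G=\mathrm{Alt}(n)\times\mathrm{Alt}(n)$. A *frame* is a tuple of $j$ distinct rows followed by $j$ distinct columns. The group $G$ is transitive on frames, and its orbits on pairs of frames are determined by the equalities between their members.

The stabilizer of a gate meets each factor $\mathrm{Sym}(n)$ in a subgroup of index at most $2^j<\binom nj$. It therefore contains the stabilizer in $G$ of some frame. So each $G$-orbit $O$ of gates admits an equivariant surjection $g_O$ from frames onto $O$, with fibers of equal size.

We simulate the circuit by a network of order $2j$. For each orbit $O$ and each of the finitely many values $y$ that its gates can take, maintain the channel $X_{O,y}$ whose entry at $(\bar v,\bar w)$ indicates that $\bar v$ is a frame and $g_O(\bar v)$ has value $y$. For input gates these are initial channels.

Let $E_{O,O'}(\bar v,\bar w)$ be the number of edges from $g_{O'}(\bar w)$ to $g_O(\bar v)$, and zero unless both tuples are frames. This depends only on the pattern, so it is also an initial channel. Up to the fiber size of $g_{O'}$, row $\bar v$ of $E_{O,O'}X_{O',y}$ counts the children of $g_O(\bar v)$ in $O'$ that have value $y$. These counts determine the value of the gate. One layer thus evaluates one level of the circuit, and Theorem 1 applies when $c$ is small enough. □

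## 5 CONCLUSION

For symmetric computation, approximate linear programming requires depth $n^{1/2-o(1)}$, and interior point methods attain this exponent. The alternation between linear and entrywise operations remains necessary when answers are approximate and features live on large tuples.

The symmetry assumption is essential to the proof. Our instances encode linear systems over $\mathbb F_2$, which a parallel algorithm can solve once it may use the numbering of the variables. Algorithms that use this numbering, or that assign random values to individual coordinates, are not covered. A comparable bound for unrestricted circuits would separate P from NC. Within the symmetric model, it remains open whether the loss $n^{o(1)}$ can be reduced to a power of $\log n$.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked or independently refereed.

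## REPRODUCIBILITY STATEMENT

Lemma 2 is proved in Appendix A, and all other results in the main text. The external results used are Hoeffding's inequality, the Lovász local lemma, the iteration bound for the barrier method, and the theorem of Dixon and Mortimer stated in Section 4. The forms in Lemma 1 and the matchings in Lemma 2 are obtained probabilistically.

## A EXPANSION IN FULL

*Proof of Lemma 2.* Give each port one *slot* for every wire that is to use it. For each bundle independently, match its tail slots to its head slots uniformly at random. Below, $C$ denotes an absolute constant that may change between occurrences.

For a block $g$, let $n_g$ be the number of units in its stage. Put $K_g=K$ in main and sink stages, and $K_g=q-1$ in side stages, including those numbered $0$. The construction has the following properties.

- The block $g$ has at most $3K_g$ slots, and each bundle at its stage has at least $n_gK_g$ wires.
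- We have $n_g\ge\sigma K_g$ and $n_gK_g\le q^{23}$.
- At most two slots of a block have the same local form, and two such slots are both tails.
- Each stage is joined to at most three others, each by a single bundle.

A *configuration* is a set of $m$ possible wires on disjoint slots, with $1\le m\le s$, that forms a connected multigraph on blocks. It is *bad* if it has fewer than $\alpha m$ unbalanced blocks. Numbers of unbalanced blocks add over connected components, so it suffices to avoid all bad configurations.

*Bad configurations are dense.* Suppose a bad configuration touches $v$ blocks. A balanced block among them has degree at least two. If its degree is exactly two, then both its slots are tails. So no wire joins two balanced blocks of degree two. Let each balanced block of degree $d$ charge $1/d$ to each of its wires. Every wire receives at most $1/2+1/3$, whence

$$v\le\tfrac56m+\alpha m,\qquad m-v\ge m/12. \tag{A.1}$$

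*Shapes.* Fix a bundle. We bound the expected number of bad configurations with $m$ wires and $v$ blocks that meet it and occur in the matchings. Root each one at a block in the head stage of this bundle.

There are at most $4^v$ rooted spanning trees, up to isomorphism. The remaining $z=m-v+1$ edges can be chosen in at most $\binom{m^2+z}{z}\le(39m)^z$ ways, by (A.1). There are at most $3^v$ assignments of stages to the vertices, and $2^v$ choices of the unbalanced vertices. Altogether there are at most $C^mm^{m-v}$ such shapes.

*Embeddings.* Fix a shape. A vertex $g$ of degree $d$ has $n_g$ choices of a block and at most $(3K_g)^d$ choices of slots. If it is balanced, its last local form is determined by the others, leaving at most $2(3K_g)^{d-1}$ choices of slots.

In a bundle of $B$ wires, $j\le s\le B/2$ prescribed wires occur with probability at most $(2/B)^j$. Splitting each factor $2/B$ equally between the two ends, the probability of an embedded configuration is at most

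$$\prod_g\Big(\frac{2}{n_gK_g}\Big)^{\deg(g)/2}.$$

Apart from a factor $C^d$, a balanced vertex of degree $d$ therefore contributes

$$n_gK_g^{d-1}(n_gK_g)^{-d/2}=(K_g/n_g)^{(d-2)/2}\le\sigma^{-(d-2)/2}$$

to the expected number of embeddings. An unbalanced vertex contributes $K_g(K_g/n_g)^{(d-2)/2}$, which is at most $q^{23}\sigma^{-(d-2)/2}$. This includes the case $d=1$, where the contribution is $\sqrt{n_gK_g}$.

The exponents $(d-2)/2$ sum to $m-v$. Using $m\le\sqrt\sigma$, (A.1) and $q^{23\alpha}\le\sigma^{1/48}$, the expectation is at most

$$C^m\,q^{23\alpha m}\,(m/\sigma)^{m-v}\le\big(C\sigma^{-1/48}\big)^m. \tag{A.2}$$

Summing over $v\le m$ changes only $C$.

*The local lemma.* For a bad configuration $S$, let $P_S$ be the probability that it occurs, and put $y_S=2^{|S|}P_S$. By (A.2), for large $\sigma$ the numbers $y_S$ of the bad configurations meeting any one bundle sum to at most $1/2$.

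The occurrence of $S$ depends on at most $|S|$ bundles, and it is independent of the family of all configurations that avoid them. Writing $S'\sim S$ when two bad configurations share a bundle, we obtain

$$y_S\prod_{S'\sim S}(1-y_{S'})\ge y_S\,2^{-|S|}=P_S .$$

This is the hypothesis of the asymmetric Lovász local lemma. With positive probability, no bad configuration occurs. □
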